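\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newcommand{\bit}{\operatorname{bit}}
\newcommand{\phase}{\operatorname{phase}}

\title{All ascents can be exponential for non-Boolean valued constraints on trees of radius two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A shallow constraint graph does not guarantee a short climb to a local peak.
I show this for valued constraint satisfaction problems (VCSPs) whose domains may grow with the number $n$ of variables.
Earlier constructions with all ascents exponential from some initial assignment had at least logarithmic treedepth.
I lower this to treedepth three, the least possible for domains of polynomial size.
The constraint graph can be a tree of radius two, and domains of size $O(\log\log n)$ are then enough to give all ascents from some initial assignment length $2^{\Omega(n/\log n)}$.
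This domain size is optimal up to a constant factor: on such trees with domain size $q$, the worst-case number of steps per variable in a shortest ascent is $2^{2^{2^{\Theta(q)}}}$.
For general VCSPs of fixed treedepth $d \geq 3$, it is a tower of $d$ twos topped by $\Theta(q^{d-1})$.
\end{abstract}

\section{Introduction}

Monien and Tscheuschner~\cite{MT}, Michel and Scott~\cite{MS}, and Kaznatcheev and Volgering~\cite{KV} gave sparse valued constraint satisfaction problems (VCSPs) where every ascent from some initial assignment is exponentially long.
No strict local search algorithm can be fast from such an assignment.
All three constructions are long chains of gadgets, so their treedepth is logarithmic.
Kaznatcheev~\cite{Ktd} proposed treedepth as a parameter for this question, in a model with arbitrary finite domains.
He used snake-in-the-box codes to force $\frac{9}{64d}2^d \cdot n$ steps on $n$ variables at treedepth $d$, a bound that is superpolynomial only above logarithmic treedepth.

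For simpler graphs, the known constructions make only particular ascents long.
Kaznatcheev, Cohen, and Jeavons~\cite{KCJ} found an exponential ascent on a path of three-valued variables, and Cohen et al.~\cite{star} found one in a Boolean VCSP of treedepth three.
But Cohen et al.\ also proved that from every assignment, a Boolean VCSP has an ascent of length at most $n$ if its constraint graph is a tree, and at most $3n-1$ if it has treedepth three.
They conjectured that constant treedepth always leaves a polynomial ascent.
Their paper is about Boolean variables, while the conjecture is reported in~\cite{Ktd} with no restriction on the domains.

It is tempting to think that the domains do not matter.
One step can move a variable to any of its values, so a large domain is full of shortcuts.
For example, merging a block of the snake construction into one variable lets an ascent skip the whole snake.
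And at treedepth two, domain size $q$ still allows an ascent of length at most $qn$.

I show that this changes at treedepth three.
In each of the following families, \emph{all} ascents from some initial assignment have the stated length.
\begin{center}
\begin{tabular}{llll}
Constraint graph & Domains & Length & Where \\ \hline
treedepth three & one of size $O(n)$, others Boolean & $2^{\Omega(n)}$ & Section~\ref{sec:one} \\
tree of radius two & two of size $O(n)$, others $\leq 14$ & $2^{\Omega(n)}$ & Section~\ref{sec:tree} \\
tree of radius two & all of size $O(\log\log n)$ & $2^{\Omega(n/\log n)}$ & Section~\ref{sec:loglog}
\end{tabular}
\end{center}
The first family has ternary constraints, the other two have binary constraints, and all three can be written down with polynomially many bits.

I also determine how far these examples can be pushed.
Let $\lambda_d(q)$ be the supremum of the length of a shortest ascent divided by $n$, over all VCSPs of treedepth at most $d$ and domain size at most $q$, and all initial assignments.
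Define $\lambda_{\mathrm{tree}}(q)$ in the same way for trees of radius at most two.
Write $\exp_0(x) = x$ and $\exp_{k+1}(x) = 2^{\exp_k(x)}$.
Sections~\ref{sec:loglog} and~\ref{sec:upper} together show that, as $q \to \infty$,
\begin{equation}
\lambda_{\mathrm{tree}}(q) = \exp_3(\Theta(q))
\quad \text{and} \quad
\lambda_d(q) = \exp_d(\Theta(q^{d-1})) \text{ for each fixed } d \geq 3.
\label{eq:main}
\end{equation}
So the dependence on the domain size jumps from at most linear at treedepth two to triply exponential at treedepth three.
The upper bound also shows that some growth of the domains is needed: for bounded domains, including Boolean ones, the conjecture of~\cite{star} holds.

\section{Background}

I use the model of~\cite{Ktd}.
A VCSP has $n$ variables with finite domains, and its \textbf{domain size} is the size of the largest domain.
Each constraint is an integer-valued function of a set of variables called its \textbf{scope}.
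The \textbf{fitness} $f$ is the sum of the constraints.
A \textbf{step} changes one variable to any other value in its domain, and it is \textbf{improving} if it strictly increases $f$.
A \textbf{local solution} is an assignment with no improving step.
An \textbf{ascent} is a sequence of improving steps that ends at a local solution, and its length is the number of steps.

Two variables are adjacent in the \textbf{constraint graph} if they share a scope.
A \textbf{treedepth-decomposition} is a rooted forest on the variables in which, of any two adjacent variables, one is an ancestor of the other.
Thus every scope lies on a root-to-leaf path.
The \textbf{treedepth} is the least $d$ for which some decomposition has at most $d$ vertices on each such path.
A tree has \textbf{radius} at most two if some vertex is within distance two of all others.
Rooting the tree there shows that its treedepth is at most three.

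It will be convenient to use \textbf{hard constraints} that forbid some tuples.
Formally, each forbidden tuple costs more than the entire range of the sum of the remaining constraints.
An assignment is \textbf{feasible} if it has no forbidden tuple.
An ascent from a feasible assignment stays feasible.
I write $[P]$ for the $0/1$ truth value of $P$, and $\bit_j(i)$ for the coefficient of $2^j$ in the binary expansion of $i$.
Logarithms are base two.

Finally, here is why $\lambda_2(q) \leq q$ (compare the vertex cover bound in~\cite{star}).
In each star, alternate between moving every suboptimal leaf to a best value and making one improving step at the center.
Once the leaves are optimal, the fitness of the star depends only on the center's value.
So the center never repeats a value, and no variable changes more than $q$ times.

\section{All ascents are long with one non-Boolean variable}
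\label{sec:one}

The linear bound for treedepth three does not survive a single large domain.

\begin{proposition}
For each $k \geq 1$, there is a ternary VCSP of treedepth three, with $2k$ Boolean variables and one variable of domain size $3k$, where every ascent from some initial assignment has length at least $2^k - 2$.
\label{prop:one}
\end{proposition}

The constraint graph is a windmill of triangles, as in~\cite{star}.
Each triangle stores one bit of a counter as $00$ or $11$, and the shared variable unlocks the bits that need to change.

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Group the Boolean variables into pairs $p_0, \ldots, p_{k-1}$.
The remaining variable $z$ takes values $(i,s)$ with $0 \leq i < k$ and $s \in \{1,2,3\}$.
When $z = (i,s)$, a hard constraint restricts $p_j$ to the following list:
\begin{center}
\begin{tabular}{c|ccc}
 & $j < i$ & $j = i$ & $j > i$ \\ \hline
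$s=1$ & $11$ & $00, 10$ & $00, 11$ \\
$s=2$ & $11, 01, 00$ & $10$ & $00, 11$ \\
$s=3$ & $00$ & $10, 11$ & $00, 11$
\end{tabular}
\end{center}
Let $\pi_j$ be the position of $p_j$ in its list, counting from zero.
On feasible assignments, set
\[
f = 6k \cdot c + 2k \cdot s + \sum_{j \leq i} \pi_j,
\quad \text{where} \quad
c = 2^i + \sum_{j > i} 2^j [p_j = 11].
\]
This is a sum of constraints on $z$ and one pair.
Note that $\sum_{j \leq i} \pi_j < 2k$.

First, a step between feasible assignments changes $c$ by at most one.
Pairs with $j > i$ cannot move, so $c$ changes only when $i$ does.
A pair $p_j = 10$ forces $i = j$.
Hence when $i$ changes, no pair is $10$, we have $s \neq 2$ before and after, and all pairs are $00$ or $11$.
The pairs then spell a number $b$ in binary, with $c = b+1$ if $s = 1$ and $c = b$ if $s = 3$.

Second, a feasible assignment with $c < 2^k - 1$ has an improving step.
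If some $p_j$ with $j \leq i$ is not at the end of its list, then advance it.
Otherwise, if $s < 3$, then increase $s$ by one.
Otherwise the pairs spell $c$, and moving $z$ to $(i',1)$, where $i'$ is the position of the lowest zero bit of $c$, gains $6k - 4k - 1 > 0$.

So an ascent from $z = (0,1)$ with all pairs $00$ has to raise $c$ from $1$ to $2^k-1$, by at most one per step.
\end{proof}

\section{All ascents are long on trees of radius two}
\label{sec:tree}

If the outer variables get a few more values, then the cycles can be removed.

\begin{proposition}
For each $N \geq 2$, there is a binary VCSP on a tree of radius two with $n = 2N+2$ variables, where every ascent from some initial assignment has length at least $2^{n/2}$.
Two variables have at most $14N$ values, and the others have at most $14$.
\label{prop:spider}
\end{proposition}

A snake constraint forces a long sequence by listing it in one large table.
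For this result and the next section, I need to force a sequence when each constraint sees only a small part of it.

A \textbf{timetable} of length $T \geq 1$ starts from a tree with root $r$ whose nodes are divided into \textbf{registers} and \textbf{latches}.
The root is a register and every latch is a leaf.
Each node $v$ has a state $\sigma_v(t)$ at each time $0 \leq t \leq T$, and latches have states in $\{0,1\}$.
There is also a family of \textbf{windows}, each a set of nodes on one root-to-leaf path.
Write $\sigma_W(t)$ for the tuple of states in a window $W$.
For a register $v \in W$, say that $W$ \textbf{allows} $v$ to go to $s'$ from a tuple $\tau$ if some time $t' < T$ has $\sigma_W(t') = \tau$ and $\sigma_v(t'+1) = s'$.
I require three conditions.
\begin{enumerate}
\item[(T1)] Each latch $u$ has a window $W_u$ that contains $u$ and its parent.
A function of the states of the registers in $W_u$ gives $u$ a command: write $0$, write $1$, or hold.
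For $0 \leq t \leq T$, the command at time $t$ turns $\sigma_u(t-1)$ into $\sigma_u(t)$, where $\sigma_u(-1) = \sigma_u(0)$.
\item[(T2)] For each register $v$ and $t < T$, if every window $W \ni v$ allows $v$ to go to $s'$ from $\sigma_W(t)$, then $s' = \sigma_v(t+1)$.
\item[(T3)] Each window $W \ni r$ has an integer-valued function $\varphi_W$ of the states of its registers, and the sum $\Phi(t)$ of these functions at time $t$ is strictly increasing in $t$.
\end{enumerate}
Let $S_v$ be the set of states of $v$ that occur, and $E_v$ the set of pairs $(\sigma_v(t), \sigma_v(t+1))$ that occur.

\begin{proposition}
For every timetable of length $T$, there is a VCSP where every ascent from some initial assignment has length at least $5T$.
It has a Boolean variable $x_u$ for each latch $u$, and two variables $x_v, y_v$ with $3|S_v| + 2|E_v|$ values for each register $v$.
Each scope is $\{x_v,y_v\}$ or $\{x_r,x_v\}$ for a register $v$, or is contained in $\{x_w : w \in W\}$ for a window $W$.
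\label{prop:timetable}
\end{proposition}

The variable $y_v$ trails $x_v$ and stops it from taking shortcuts through its domain.
The registers are kept together by storing a phase along with an old and a new state, a standard device for asynchronous systems~\cite{Nakamura,Awerbuch}.
Making central variables wait for the outer ones is also the idea behind the lower bound in~\cite{Kvc}.

\begin{proof}[Proof of Proposition~\ref{prop:timetable}]
\emph{The instance.}
The values of $x_v$ and $y_v$ are $(0,s)$, $(1,s)$, $(2,s)$ for $s \in S_v$ and $(3,s,s')$, $(4,s,s')$ for $(s,s') \in E_v$.
The first entry is the \textbf{phase}, and each of these values \textbf{shows} the state $s$.
A latch shows its own value.
Define a successor relation by
\[
(0,s) \to (1,s) \to (2,s) \to (3,s,s') \to (4,s,s') \to (0,s').
\]
The phase of a node, and the state it shows, always refer to its $x$ variable.
A latch $u$ is \textbf{pending} if the states shown in $W_u$ command it to write a value other than $x_u$.
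For all registers $v$ and latches $u$, the hard constraints are:
\begin{enumerate}
\item[(H1)] $y_v = x_v$ or $y_v \to x_v$.
\item[(H2)] $\phase(x_r) - \phase(x_v)$ is $0$ or $1$ modulo $5$.
\item[(H3)] If the parent of $u$ is in phase $2$, then $u$ is not pending.
\item[(H4)] If $x_v = (3,s,s')$, then each window $W \ni v$ allows $v$ to go to $s'$ from the tuple shown in $W$.
\end{enumerate}
The \textbf{official state} of a register $v$ is $s'$ if $x_v = (4,s,s')$ and the root is in phase $0$.
Otherwise it is the state that $v$ shows.
Let $\Psi$ be $\phase(x_r)$ plus five times the sum of the $\varphi_W$ at the official states.
With $n$ the number of variables, the fitness of a feasible assignment is
\begin{align*}
f = n^2 \Psi & - n \cdot \#\{\text{registers } v : \phase(x_v) \neq \phase(x_r)\} \\
& - \#\{\text{registers } v : y_v \neq x_v\} \\
& - \#\{\text{pending latches with parent in phase } 1\}.
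\end{align*}
The scopes are as claimed.
The last two terms, the \textbf{unit penalties}, total less than $n$.
All three penalties together total less than $n^2$.

\emph{Regular assignments.}
For an index $j = 5t+p \leq 5T$ with $t \geq 0$ and $0 \leq p \leq 4$, let $\xi_v(j)$ be $(p,\sigma_v(t))$ if $p \leq 2$ and $(p,\sigma_v(t),\sigma_v(t+1))$ otherwise.
Indexes $j_v$ for the registers are \textbf{aligned} if $j_r - j_v \in \{0,1\}$ for all $v$.
If $x_v = \xi_v(j_v)$ for aligned indexes, then the official states are those of time $\lfloor j_r/5 \rfloor$, so
\begin{equation}
\Psi = (j_r \bmod 5) + 5\,\Phi(\lfloor j_r/5 \rfloor).
\label{eq:psi}
\end{equation}
By (T3), this is a strictly increasing integer function of $j_r$ alone.
Call an assignment \textbf{regular} if there are aligned indexes such that:
\begin{itemize}
\item each register has $x_v = \xi_v(j_v)$, and $y_v$ is $\xi_v(j_v)$ or (if $j_v > 0$) $\xi_v(j_v-1)$;
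\item each latch $u$ whose parent has index $5t+p$ has value $\sigma_u(t-1)$ if $p = 0$, one of $\sigma_u(t-1)$ and $\sigma_u(t)$ if $p = 1$, and $\sigma_u(t)$ if $p \geq 2$.
\end{itemize}
If some register has index $5t+1$ or $5t+2$, then all registers show their states of time $t$.
By (T1), a latch with value $\sigma_u(t-1)$ or $\sigma_u(t)$ is then pending exactly when $x_u \neq \sigma_u(t)$.
If some register has index $5t+3$, then all nodes, including latches, show their states of time $t$.
It follows that regular assignments are feasible.

Start from the regular assignment with all indexes zero.
The proposition follows from two claims about a regular assignment with $j_r < 5T$.

\emph{There is an improving step.}
If a unit penalty is being paid, then set that $y_v$ to $x_v$ or flip that latch.
Otherwise, advance by one index a register with $j_v = j_r - 1$, or the root if there is no such register.
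In each case the result is regular, hence feasible.
The first kind of step gains $1$.
The second gains $n$, less some unit penalties.
The third gains at least $n^2$ by~\eqref{eq:psi}, less some penalties.
All of these gains are positive.

\emph{Every improving step keeps the assignment regular and raises $j_r$ by at most one.}
The new assignment is feasible.
A step at $y_v$ or at a latch can only improve by removing that variable's own unit penalty, which keeps regularity.
So consider a step at a register's $x_v$, and let $y_v = \xi_v(i)$ with $i \in \{j_v-1,j_v\}$.
By (H1), the new value is $y_v$ or a successor of $y_v$.
Give it the index $i$ or $i+1$, respectively.
This changes one index by at most one, so all differences $j_r - j_w$ now lie between $-1$ and $2$.
By (H2), the new indexes are aligned.

I claim that if the new value is a successor of $y_v$, then it is $\xi_v(i+1)$.
The successor is unique unless $i = 5t+2$ for some $t < T$.
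In that case all new indexes lie between $5t+2$ and $5t+4$, as did the old index of $v$.
So every node shows its state of time $t$, and (H4) with (T2) gives the claim.

Thus the step takes $x_v$ to $\xi_v(j_v - 1)$ or $\xi_v(j_v+1)$.
By~\eqref{eq:psi}, a backward step of the root loses at least $n^2$ and recovers less than $n^2$.
A backward step of another register keeps $\Psi$, loses $n$, and recovers less than $n$.
So the step is forward, and $y_v$ is now one index behind $x_v$.
The condition on the latch children of $v$ becomes stricter only when $v$ enters phase $2$, and there (H3) guarantees it.
\end{proof}

The first timetable is a counter that adds one to itself by sweeping over its bits.

\begin{proof}[Proof of Proposition~\ref{prop:spider}]
Take a root with $N$ children numbered from $0$, all registers, and let the windows be the edges.
Write the time as $t = p + NM$ with $0 \leq p < N$ and $0 \leq M < 2^N$, so that $T = N2^N - 1$.
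The root has state $(p,\kappa)$ and child $i$ has state $c_i$, where
\begin{equation}
\kappa = [M \equiv -1 \bmod 2^p],
\qquad
c_i = \begin{cases} \bit_i(M+1) & \text{if } i < p, \\ \bit_i(M) & \text{if } i \geq p. \end{cases}
\label{eq:counter}
\end{equation}
Here $\kappa$ is the carry into position $p$ when adding one to $M$, so
\begin{equation}
2^p \kappa + \sum_i 2^i c_i = M+1.
\label{eq:sum}
\end{equation}
The next state of child $i$ is $c_i \oplus \kappa[i=p]$, which its edge determines.
The next state of the root is $(p+1,\kappa c_p)$, or $(0,1)$ if $p = N-1$, which the edge to child $p$ determines.
This gives (T2).
For (T3), take $\Phi = p + N(2^p\kappa + \sum_i 2^i c_i) = t + N$.

Now apply Proposition~\ref{prop:timetable}.
The constraint graph is a star with one extra leaf at each vertex.
The root has $|S_r| \leq 2N$ and $|E_r| \leq 4N$, each child has $|S_v| \leq 2$ and $|E_v| \leq 4$, and $5T \geq 2^{N+1}$.
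\end{proof}

\section{All ascents are long with loglog domain size}
\label{sec:loglog}

The large domains can be made very small without making the tree any deeper.

\begin{proposition}
In each of the following cases there is a VCSP, on $n$ variables, where every ascent from some initial assignment has at least the stated length.
\begin{enumerate}
\item[(a)] For all $d \geq 3$ and $m \geq 2$, and some $n$: treedepth at most $d$, domain size at most $2^{19}m$, and length $n \cdot \exp_d(m^{d-1})$.
\item[(b)] For all $m \geq 2$, and some $n$: binary constraints on a tree of radius two, domain size at most $2^{19}m$, and length $n \cdot \exp_3(m)$.
\item[(c)] For all large $n$: binary constraints with $O(n)$-bit weights on a tree of radius two, domain size $O(\log\log n)$, and length $2^{\Omega(n/\log n)}$.
\end{enumerate}
\label{prop:loglog}
\end{proposition}

The root in Proposition~\ref{prop:spider} needed many values only to name the active child $p$.
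I will instead let the active child mark itself.
It spells out its successor's number through the parent, one bit at a time, and every sibling compares these bits to its own number.
A child has too few states to know which bit is being spelled, so it keeps track of that with its own children in the same way.
Similar nested encodings of numbers appear in lower bounds for model checking~\cite{FG}, and Orponen~\cite{Orponen} used a weighted counter to drive a computation in a Hopfield net.
I have not tried to optimize the constant $2^{19}$.

\begin{proof}[Proof of Proposition~\ref{prop:loglog}]
\emph{The timetable.}
Fix $d \geq 3$, $m \geq 2$, and $1 \leq e \leq d-1$.
Let $N_1 = m^e$, let $N_2$ be an even number with $2 \leq N_2 \leq 2^{N_1}$, and let $N_{h+1} = 2^{N_h}$ for $2 \leq h \leq d$.
The root has height $d$.
A node of height $h \geq 2$ is a register with $N_h$ children of height $h-1$, numbered from $0$.
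The nodes of height $1$ are latches.
The windows are the root-to-leaf paths.

Let $T = N_1 N_2 \cdots N_{d+1} - 1$.
Write each time $t$ in mixed radix, with digits $0 \leq t_h < N_h$ for $1 \leq h \leq d+1$ and with $t_1$ least significant.
Put $t_h^+ = (t_h+1) \bmod N_h$.
The state at time $t$ of a register of height $h$, with number $i$ if $h<d$, consists of:
\begin{itemize}
\item a \textbf{broadcast bit} $b = \bit_{t_{h-1}}(t_h^+)$;
\item if $h < d$, an \textbf{active bit} $a = [i = t_{h+1}]$ and a \textbf{match bit} $\mu = [i \equiv t_{h+1}^+ \bmod 2^{t_h}]$;
\item if $h \leq e+1$, a \textbf{clock digit}, which is the $(h-1)$th of the $e$ base-$m$ digits of $t_1$;
\item if $h = 2$, the parity of $t_2$;
\item if $h = d-1$, the bit $c_i$, and if $h = d$, the carry $\kappa$, as given by~\eqref{eq:counter} with $p = t_d$ and $M = t_{d+1}$.
\end{itemize}
A latch with number $i$ has state $[i = t_2]$ if $i$ and $t_2$ have the same parity, and state $[i \equiv t_2^+ \bmod 2^{t_1+1}]$ otherwise.

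\emph{Condition (T1).}
Latch $i$ holds if it has the parity of $t_2$.
Otherwise it compares $\bit_{t_1}(i)$ with its parent's broadcast bit.
It writes $0$ if they differ, writes $1$ if they agree and $t_1 = 0$, and holds in the remaining case.
This command depends only on the parent's state and the clock digits on the latch's path.

If $t_1 > 0$, then $t_2$ has not just changed, and the command either keeps $[i=t_2]$ or extends the comparison with $t_2^+$ by one bit.
If $t_1 = 0$, then the latches of opposite parity to $t_2$ agree with $t_2^+$ in bit zero and correctly write $1$.
The other latches are right to hold: for $t > 0$ their previous state was $[i \equiv t_2 \bmod 2^{N_1}]$, which equals $[i = t_2]$ because $N_2 \leq 2^{N_1}$.

\emph{Condition (T2).}
Take a register $v$ of height $h$ and a time $t < T$.
Let $W$ be the path that runs from the root to $v$ and then through the children numbered $t_h, t_{h-1}, \ldots, t_2$.
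Suppose that $\sigma_W(t') = \sigma_W(t)$ with $t' < T$.
The clock digits give $t'_1 = t_1$.
The parity bit and the state $1$ of latch $t_2$ give $t'_2 = t_2$.
The active bits below $v$ give $t'_g = t_g$ for $3 \leq g \leq h$.

The lowest $h$ digits of the time determine the next broadcast bit, clock digit, and parity of $v$.
They also determine which of the lowest $h+1$ digits are about to change.
For $h < d$, let $\mu^*$ be $\mu$ if $\bit_{t_h}(i)$ equals the broadcast bit of $v$'s parent, and $0$ otherwise.
The next value of $(a,\mu)$ is
\begin{equation}
\begin{cases}
(a,\mu) & \text{if digit $h$ does not change,} \\
(a,\mu^*) & \text{if digit $h$ changes and digit $h+1$ does not,} \\
(\mu^*,1) & \text{if digit $h+1$ changes.}
\end{cases}
\label{eq:flags}
\end{equation}
In the last case, all $N_h$ bits of $i$ have been compared, so $\mu^* = [i = t_{h+1}^+]$.
The counter changes only when digit $d$ does.
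Then $c_i$ becomes $c_i \oplus a\kappa$, and $\kappa$ becomes $\kappa c_{t_d}$, or $1$ if digit $d+1$ also changes.
Everything that these rules use for $v$ is in $W$, so $\sigma_v(t'+1) = \sigma_v(t+1)$.

\emph{Condition (T3).}
The digit $t_1$ is a function of the clock digits on one path.
For $3 \leq h \leq d$, we have $t_h = \sum_i i\,a_i$, summed over the children of any fixed node of height $h$.
By~\eqref{eq:sum}, $t_{d+1} = \sum_i 2^i(c_i + \kappa a_i) - 1$, summed over the children of the root.

This leaves $t_2$, which is stored in latches that (T3) cannot use.
But the children of a fixed node of height $3$ carry all $2^{N_2}$ numbers, so their match bits sum to $2^{N_2 - t_2}$.
Hence $\theta = N_3 - \sum_i \mu_i$ is a strictly increasing function of $t_2$ with $0 \leq \theta < N_3$.
(This is where $d \geq 3$ is essential.)
With $L = \max(N_1,N_d)$, the function
\[
\Phi = t_1 + L\theta + \sum_{h=3}^{d+1} L^{h-1} t_h
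\]
is strictly increasing in $t$ and has the required form.

\emph{Part (a).}
Apply Proposition~\ref{prop:timetable}.
Making each $y_v$ a child of $x_v$ shows that the treedepth is at most $d$.
A register holds at most one clock digit and five bits, and I will add three more bits below.
A clock digit either stays or increases by one modulo $m$.
So even with the extra bits, $|S_v| \leq 2^8 m$ and $|E_v| \leq 2^{17} m$, and the domain size is at most $2^{19}m$.

There are $P = N_2 \cdots N_d$ latches and at most $P$ registers, so $n \leq 3P$.
Every ascent from the initial assignment therefore has length at least $5T \geq n N_{d+1}$.
Taking $e = d-1$ and $N_2 = 2^{N_1}$ gives $N_{d+1} = \exp_d(m^{d-1})$.

\emph{Part (b).}
Take $d = 3$ and $e = 1$, so that each child of the root holds all of $t_1$.
I will shrink the windows to the edges of the tree.
Conditions (T1) and (T3) already use only edges.
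For (T2), give child $i$ of the root three more bits:
\[
\bit_{t_2}(i), \qquad [t_2 = N_2 - 1], \qquad \beta = \bit_{s_2}\big((s_3+1) \bmod N_3\big),
\]
where $(s_1,s_2,s_3)$ is the cyclic successor of $(t_1,t_2,i)$ in mixed radix.
When this child is active, $\beta$ is the root's next broadcast bit.

For a fixed child $v$, everything in its state except $a$, $\mu$, and $c_i$ is a function of $(t_1,t_2)$.
As above, the edge from $v$ to its latch $t_2$ determines $(t_1,t_2)$, and so the next value of this part of the state.
The state of $v$ now contains $\bit_{t_2}(i)$ and tells whether digits $2$ and $3$ are about to change.
So by~\eqref{eq:flags} and the counter rule, the edge from $v$ to the root determines the next $a$, $\mu$, and $c_i$.
Finally, the edge from the root to its active child determines $t_3$, $c_{t_3}$, $\beta$, and which digits change, and hence the root's next state.

Thus (T2) holds with edges as windows, and Proposition~\ref{prop:timetable} gives a tree of radius two with $2 + N_3(N_2+2)$ vertices.
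Taking $N_2 = 2^m$ gives $N_4 = \exp_3(m)$.

\emph{Part (c).}
In the same tree construction, take the largest even $N_2$ with $2 + 2^{N_2}(N_2+2) \leq n$, and take $m = \lceil \log N_2 \rceil = O(\log\log n)$.
Pad to $n$ variables with leaves joined to the root by zero constraints.
Then $N_3 = \Omega(n/\log n)$, and every ascent from the initial assignment has length at least $N_4 = 2^{N_3}$.
The terms of $\Phi$, and hence all the weights, have $O(n)$ bits.
\end{proof}

Two other choices of parameters in part (c) are worth recording.
With $N_2 = 2\lceil \log\log n \rceil$, domain size $O(\log\log\log n)$ already forces at least $n^{\log n}$ steps on a tree of radius two.
And if we allow ternary constraints of treedepth three, then $e = 2$ and $m = \lceil \sqrt{\log N_2} \rceil$ force $2^{\Omega(n/\log n)}$ steps with domain size $O(\sqrt{\log\log n})$.

\section{Shorter ascents exist with smaller domains}
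\label{sec:upper}

These domain sizes are optimal up to constant factors.

\begin{proposition}
Let $q \geq 2$ and $d \geq 3$.
In a VCSP on $n$ variables with domain size at most $q$ and treedepth at most $d$, every assignment starts an ascent of length at most $n \cdot \exp_d(12q^{d-1})$.
If the constraint graph is a tree of radius at most two, then the bound can be replaced by $n \cdot \exp_3(12q)$.
\label{prop:upper}
\end{proposition}

In the terms of~\cite{Ktd}, the ascent will be step-steepest and ordered by the descendant relation.
Sorting subtrees into boundedly many types is a standard method for bounded treedepth (see, for example,~\cite{GH}).
To match the lower bound, I need two refinements.
I break ties at the leaves so that they depend only on the latest appearance record~\cite{LAR} of their ancestors' values, and I count types by sign patterns.

For the counting, recall that the functions in a $\rho$-dimensional space of real functions on $s$ points have at most $(2s+1)^\rho$ sign patterns in $\{-,0,+\}^s$.
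Indeed, the patterns are the faces of an arrangement of at most $s$ hyperplanes in $\mathbb{R}^\rho$, and their maximum number satisfies $F(s,\rho) \leq F(s-1,\rho) + 2F(s-1,\rho-1)$ with $F(0,\rho) = F(s,0) = 1$.

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Treat each tree of the decomposition separately, with its root at depth $1$.
Add unconstrained variables so that all leaves have depth $d$, and pad every domain to $D = \{1,\ldots,q\}$ with forbidden copies of an existing value.
No improving step will use these additions.
The constraints on a leaf involve only its $e$ nearest ancestors, where $e = d-1$ in general.
For a tree of radius at most two, rooted at a center, we take $d = 3$ and $e = 1$.
Put $Q = q^e$, and note that $q^d \leq Q^3 \leq 8^Q$ in both cases.

\emph{The ascent.}
To \textbf{settle} a non-leaf $v$, repeat the following loop.
Settle each child of $v$.
Then stop if $v$ has no improving step, and otherwise move $v$ to the smallest of its best values.

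Each call to settle a leaf presents a \textbf{letter} $\ell \in D^e$, the values of its $e$ nearest ancestors.
Let $O(\ell)$ be the set of best values of the leaf under $\ell$.
Order the leaf's values with its initial value first.
Among the suffixes of the sequence of all letters presented so far, take the longest one whose sets $O(\ell)$ have a common element.
Set the leaf to the first common element.
If the old value is in the newest $O(\ell)$, then the longest suffix just grows by one letter, and the old value is still its first common element.
So the leaf moves only when the step is improving.
Thus settling the root produces an ascent.

\emph{Summaries.}
Let $v$ have depth $k < d$, and let $\gamma$ be any word over $D^k$.
Starting from the initial assignment and empty histories, impose each symbol of $\gamma$ in turn on the path from the root to $v$, and settle the children of $v$ after each.
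Let $Y_v(\gamma)$ be the resulting assignment to the proper descendants of $v$.

A \textbf{summary of size $B$} for depth $k$ consists of a deterministic automaton $A$ over $D^k$ with at most $2^B$ states, and a space $V$ of real functions on these states with $\dim V \leq B$.
I require that for every $v$ of depth $k$, and every real function $g$ of the values on one path from a child of $v$ to a leaf, there is a $\hat g \in V$ with
\[
g(Y_v(\gamma)) = \hat g(A(\gamma)) \quad \text{for all } \gamma,
\]
where $A(\gamma)$ is the state reached on $\gamma$.
In particular, $A(\gamma)$ determines $Y_v(\gamma)$.

\emph{Depth $d-1$ has a summary of size $8^Q$.}
Let the state of $A$ list the distinct letters presented so far, ordered by their latest appearance with the most recent first.
There are at most $(Q+1)^Q \leq 2^{8^Q}$ states.
Take a set $U$ of letters, and let $\ell$ be a letter or an end marker.
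Let $g_{U,\ell}$ indicate that the first $|U|$ entries of the list form the set $U$ and are followed by $\ell$.
These functions span a space $V$ of dimension at most $(Q+1)2^Q \leq 8^Q$.

For a given leaf, write $O(U) = \bigcap_{\ell \in U} O(\ell)$, with $O(\emptyset) = D$.
Call $(U,\ell)$ maximal if $O(U) \neq \emptyset$ and either $\ell$ is the end marker or $O(U) \cap O(\ell) = \emptyset$.
On each list, exactly one maximal pair has $g_{U,\ell} = 1$, and the leaf's value is the first element of that $O(U)$.
So every function of the leaf's value is represented in $V$.

\emph{A summary of size $B \geq \max(q^d,64)$ for depth $k \geq 2$ gives one of size $2^{3B^3}$ for depth $k-1$.}
Let $(A,V)$ be the given summary and let $v$ have depth $k$.
Fix values $\alpha \in D^{k-1}$ for the proper ancestors of $v$, and $x,x' \in D$.
Every scope containing $v$ lies on a root-to-leaf path through $v$.
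So the gain from changing $v$ from $x$ to $x'$, as a function of the descendants' values $Y_v(\gamma)$, is represented by an element of $V$.
Choose such an element for each of the $q^{k+1} \leq B$ triples $(\alpha,x,x')$.
The \textbf{type} of $v$ consists of its initial value and the sign patterns of these functions.
The number of types is
\[
K \leq q\,(2^{B+1}+1)^{B^2} \leq 2^{2B^3}.
\]

Consider the pair made of the value $x$ of $v$ and the state $A(\gamma)$, where $\gamma$ records the assignments under which the children of $v$ have been settled so far.
When $v$ is settled under $\alpha$, each pass of the loop feeds $(\alpha,x)$ to $A$.
The signs at the new state then decide whether $v$ moves, and to which value.
So the way this pair changes depends only on $\alpha$ and the type of $v$.
Each type that occurs therefore defines an automaton over $D^{k-1}$ on its at most $q2^B$ reachable pairs.

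Let $A'$ be the product of these automata, with one factor per type.
It has at most $(q2^B)^K \leq 2^{KB^2}$ states.
Let $V'$ be spanned by the functions that read the pair $(x,s)$ in one factor and return $[x = x_0]\,\hat g(s)$, for $x_0 \in D$ and $\hat g \in V$.
Then $\dim V' \leq KqB \leq KB^2$.
A function of a path from $v$ to a leaf is a sum, over $x_0$, of $[x = x_0]$ times a function of the rest of the path.
So $(A',V')$ is a summary for depth $k-1$, and $KB^2 \leq 2^{3B^3}$.

\emph{Counting steps.}
We now have summaries of sizes $B_{d-1} = 8^Q$ and $B_{k-1} = 2^{3B_k^3}$.
Since $B_k \geq 12$, we have $B_{k-1}^4 \leq 2^{B_k^4}$, and so $B_1^4 \leq \exp_{d-1}(12Q)$.

Within one call to settle a non-leaf $v$, the ancestors of $v$ are fixed.
Each time the children have been settled, the value of $v$ and the state of the summary determine the assignment to the whole subtree.
Fitness increases from one pass to the next, so this pair cannot repeat.
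The loop thus makes at most $q2^{B_1} \leq 2^{2B_1}$ passes.
The loops are nested at most $d-1 \leq B_1$ deep, so each variable changes at most $2^{2B_1^2} \leq 2^{B_1^4} \leq \exp_d(12Q)$ times.
\end{proof}

Propositions~\ref{prop:loglog} and~\ref{prop:upper} give~\eqref{eq:main}.
On a tree of radius two, domain size $o(\log\log n)$ always leaves an ascent of length $2^{n^{o(1)}}$, and domain size $o(\log\log\log n)$ leaves one of length $n^{1+o(1)}$.
At treedepth three in general, domain size $o(\sqrt{\log\log n})$ leaves an ascent of length $2^{n^{o(1)}}$.
So none of the three domain sizes from Section~\ref{sec:loglog} can be reduced by more than a constant factor.

The proof also shows why the construction needs latches, which remember a bit only because both values are equally fit.
Suppose that every leaf of a tree of radius two has a unique best value for each value of its parent.
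Then the first summary needs only the latest letter, we can start from $B_2 = q^6$, and the bound drops to $n \cdot \exp_2(q^{24})$.
The third exponential requires ties.

\section{Conclusion}

Treedepth guarantees short ascents only in combination with a very strong limit on the domains.
Trees of radius two are among the easiest inputs for dynamic programming, yet $O(\log\log n)$ values per variable let them defeat every strict local search algorithm from a designated start.
A binary VCSP is also a network coordination game, with each constraint as the common payoff of two players.
So the same examples make every sequence of better responses long in such games.

The lower bounds in~\eqref{eq:main} concern large $q$, and their constants are too big to say anything about the domains of three or four values that often appear in models.
Trees of fixed radius have linear ascents for those domains, by Proposition~\ref{prop:upper}.
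I do not know whether a three-valued tree of unbounded radius can have all ascents exponential, or how slowly its radius could grow.

\end{document}
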